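# THE OPTIMAL SPEED-ACCURACY TRADE-OFF IN COMPETING NETWORK LEARNING WITH NOISY INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work considers two teams of networked agents that seek the Nash equilibrium of a strongly monotone general-sum game from stochastic gradients. A team can infer how its opponent will move by differentiating its own loss with respect to the opponent's strategy. Recent upper bounds for diffusion algorithms suggest that such inference gains speed and loses accuracy, but they leave open whether every algorithm faces this choice. We determine, up to absolute constants, how many cross-team exchanges are needed to reach a small error with a given sample budget. Down to a floor set by the inference noise, the optimal convergence is linear, at a rate independent of the coupling between the teams. Going a factor $e^{\Lambda}$ below this floor costs additional exchanges in proportion to $\Lambda^2$, until the rate has fallen to that of learning without inference. The lower bound covers all randomized algorithms. It is attained by a method that lengthens its inference probe over time. If the inference gradient is no noisier than a team's own gradient, the trade-off disappears.

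***Index Terms***— Competing networks, opponent inference, Nash equilibrium, minimax complexity

## 1. INTRODUCTION

In a competing networks problem, agents cooperate within a team while the teams pursue different objectives. Teammates can usually talk often, whereas information about the other team is scarce. It is therefore tempting to predict the opponent from local data. These data are noisy, and it is not clear how much such a prediction can be worth.

Several works address the *deterministic* setting. The work [6] gave a method for monotone games whose communication cost is proportional to the coupling between the players. For saddle problems, it proved this cost optimal among gradient-span methods in which each player sees only its own partial gradient. The work [7] used mixed second derivatives to obtain step sizes independent of the coupling in zero-sum games. The work [8] reduced communication when one node holds an operator close to the global one, while the work [9] exploited closeness to a zero-sum game to save gradient evaluations.

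In the *stochastic* setting, competing diffusion (CD) uses no inference [3, 4], and the ATC-ITC strategy adds an inference step for zero-sum games [2]. Zhao, Cai, and Sayed [1] interpolated between the two with an inference factor $\kappa$. Their bounds favor $\kappa=1$ for speed and $\kappa=0$ for accuracy, so they proposed to phase inference out, and to disable it in general-sum games. The work [5] traced the loss of accuracy of this recursion on quadratic games to a bias caused by heterogeneous agents. The works [10, 11] save communication through local steps. In particular, [10] allows the gradient with respect to the opponent's strategy to be arbitrarily noisy and therefore discards it. Unless the coupling is weak, its communication bound is quadratic in the condition number. To our knowledge, no lower bound is available for learning with noisy inference.

This work makes three contributions: 1) We find the minimax number of exchanges as a function of the target error, the sample budget, and the two noise levels, without a zero-sum assumption; 2) We show that the trade-off suggested in [1] is unavoidable below the inference noise floor, where it follows a squared-logarithm law; 3) We show that, for equal noise levels as in [1], the optimal speed is compatible with the optimal order of accuracy, and that inference noise can be kept out of the leading constant of the error.

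## 2. PROBLEM FORMULATION

### 2.1. Network Formulation

As in [1], there are $K$ agents, split into teams with index sets $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$.

**Assumption 1 (Connectivity).** *Each team $t$ has a primitive left-stochastic combination matrix, with Perron vector $p^{(t)}=\mathrm{col}\{p_k\}_{k\in\mathcal N^{(t)}}$ normalized to sum to one. There is a cross-team link in each direction.* □

We measure speed by the number of *exchanges*. In one exchange, each team sends a message to the other. Communication inside a team is not counted. A team can thus form $p$-weighted averages exactly, by summing along a spanning tree and broadcasting the result.

Our lower bounds allow arbitrary messages. Our algorithm sends at most one vector of the size of a strategy profile per message. Strategies are unconstrained, so when the two strategy dimensions are comparable, such a vector can also be conveyed by a constant number of observed plays.

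### 2.2. Two-Network Game Setting

Team 1 chooses $x\in\mathbb R^{M_1}$, Team 2 chooses $y\in\mathbb R^{M_2}$, and $z=[x;y]$. Team $t$ minimizes, over its own variable,

$$J^{(t)}(z)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(z),\qquad J_k(z)\triangleq\mathbb E\,Q_k(z;\xi_k).\tag{1}$$

In one *evaluation*, agent $k$ selects a point $z$ and receives $\nabla Q_k(z;\xi_k)$ for a fresh sample $\xi_k$. We call the block of this vector that belongs to the agent's team the *own gradient*, and the other block the *inference gradient*. Define

$$F(z)\triangleq\begin{bmatrix}\nabla_xJ^{(1)}(z)\\ \nabla_yJ^{(2)}(z)\end{bmatrix},\qquad G(z)\triangleq\begin{bmatrix}\nabla_xJ^{(1)}(z)\\ -\nabla_yJ^{(1)}(z)\end{bmatrix}.\tag{2}$$

Estimating $F$ takes both teams, while Team 1 can estimate $G$ alone.

**Assumption 2 (Strong monotonicity).** *For some $\nu>0$ and all $z,z'$,*

$$\langle F(z)-F(z'),z-z'\rangle\ge\nu\|z-z'\|^2.\tag{3}$$

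□

**Lemma 1.** ([18, Proposition 1.4.2, Theorem 2.3.3]) *If $F$ is continuous and Assumption 2 holds, the game has exactly one Nash equilibrium $z^\star$, and $F(z^\star)=0$.*

## 3. A LONG-RANGE INFERENCE FRAMEWORK

Label the teams so that $\|p^{(1)}\|\le\|p^{(2)}\|$. Only Team 1 will infer.

**Within-team inference:** The inference step of [1, 2] substitutes $G$ for $F$. We use $G$ only to predict *changes* in $F$. To predict the effect of a displacement $u$, Team 1 probes $a\ge1$ times farther and scales the result back:

$$\mathcal I_z(u)\triangleq\kappa\,\frac{G(z+au)-G(z)}{a},\qquad\kappa\in\{0,1\}.\tag{4}$$

The *range* $a$ divides the noise variance by $a^2$. Lemma 2 will show that it increases the prediction error only by a factor of order $\log a$. Given a minibatch estimate $\widehat F(z)$, Team 1 approximately solves

$$\Psi(u)\triangleq u+\mu\widehat F(z)+\mu\,\mathcal I_z(u)=0.\tag{5}$$

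This needs no exchange. For $\kappa=0$ the solution is $u=-\mu\widehat F(z)$.

**Cross-team correction:** Both teams draw fresh own gradients at the predicted point and set

$$z^+=z-\mu\widehat F(z+u).\tag{6}$$

Steps (5)–(6) follow the hybrid proximal extragradient scheme [12], which [8] used with a surrogate operator. What we add is the range $a$ and its schedule, given in Algorithm 1. The problem constants are defined in Section 4.1. The threshold $\Delta_\star$ and the solver for (5) are specified in Section 4.3.

---

**Algorithm 1** Long-range inference

1. **Initialize:** $z\leftarrow0$.
2. **For** each stage $j=0,\dots,\lceil\log_2(D^2/\varepsilon)\rceil-1$:
   - Set $\Delta=2^{-j}D^2$, $\;r=\lceil\log_2\max\{1,\Delta_\star/\Delta\}\rceil$, and $a=2^r$.
   - Set $\ell=\min\{4(r+1)L,\,2L_f\}$. Take $\kappa=1$ if $\ell<2L_f$, and $\kappa=0$ otherwise.
   - Set $\mu=1/(4\ell)$ and the batch size $b=\lceil128\mu\bar\sigma^2/(\nu\Delta)\rceil$.
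   - **Repeat** $\lceil2/(\mu\nu)\rceil$ times:
     - The teams compute $\widehat F(z)$, and Team 2 sends its block.
     - Team 1 finds $u$ with $\mathbb E\|\Psi(u)\|^2\le\mu\nu\Delta/32$ and sends $z+u$.
     - The teams apply (6) and exchange their new strategies.
3. **Output** $z$.

---

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

We refine the smoothness and noise conditions of [1] by giving each two constants. No bound on gradient disagreement is needed.

**Assumption 3 (Curvature and coupling).** *There are constants $2\nu\le L\le L_f$ such that, for $t=1,2$ and all $z,z'$,*

$$\begin{aligned}\|\nabla_xJ^{(t)}(z)-\nabla_xJ^{(t)}(z')\|&\le L\|x-x'\|+L_f\|y-y'\|,\\ \|\nabla_yJ^{(t)}(z)-\nabla_yJ^{(t)}(z')\|&\le L_f\|x-x'\|+L\|y-y'\|.\end{aligned}\tag{7}$$

□

In particular, $F$ and $G$ are $2L_f$-Lipschitz. The teams are strongly coupled when $L_f\gg L$.

**Assumption 4 (Gradient noise).** *Samples are independent across agents and evaluations, and $\mathbb E\nabla Q_k(z;\xi_k)=\nabla J_k(z)$. At every $z$, the mean-square noise is at most $\sigma^2$ in the own gradient and at most $\sigma_I^2$ in the inference gradient, where $\sigma>0$.* □

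The noise model of [1] is the case $\sigma_I=\sigma$. Averaging within the teams leads to the levels

$$\bar\sigma^2\triangleq\sigma^2\|p^{(2)}\|^2,\qquad\bar\sigma_I^2\triangleq\sigma_I^2\|p^{(1)}\|^2.$$

**Definition 1 (Exchange complexity).** *Fix the network and $\nu,L,L_f,\sigma,\sigma_I,D$. A problem is admissible if Assumptions 1–4 hold and $\|z^\star\|\le D$. Let $N^\star(\varepsilon,n)$ be the least $N$ with the following property. In every dimension, some possibly randomized algorithm uses at most $N$ exchanges and $n$ evaluations per agent, and achieves $\mathbb E\|\hat z-z^\star\|^2\le\varepsilon$ on all admissible problems. If there is no such $N$, set $N^\star=\infty$.*

### 4.2. Main Results

Below, $c$, $C$, and $C_i$ are positive absolute constants. A budget $n$ defines two error floors, one for each kind of noise:

$$\varepsilon_o\triangleq\frac{\bar\sigma^2}{\nu^2n},\qquad\varepsilon_I\triangleq\frac{\bar\sigma_I^2}{\nu^2n}.\tag{8}$$

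We also write

$$T\triangleq\ln\frac{D^2}{\varepsilon},\qquad\Lambda\triangleq\ln\max\Big\{1,\frac{\varepsilon_I}{\varepsilon}\Big\},\qquad\lambda\triangleq\ln\frac{2L_f}{\nu}.\tag{9}$$

Thus $\Lambda$ measures how far the target lies below the inference floor. We first bound the error of long-range inference.

**Lemma 2.** *Under Assumptions 2 and 3, for $\kappa=1$, $a=2^r$ with integer $r\ge0$, and all $z,u$,*

$$\|F(z+u)-F(z)-\mathcal I_z(u)\|\le4(r+1)L\|u\|.\tag{10}$$

*Proof.* Mollification preserves both assumptions, so we may take the risks to be smooth. The symmetric part of $\nabla F$ is positive semidefinite, and its diagonal blocks have norm at most $L$. Its off-diagonal block $\frac12\nabla^2_{yx}(J^{(1)}+J^{(2)})$ therefore has norm at most $L$. Together with (7), this shows that $F-G=[0;\nabla_y(J^{(1)}+J^{(2)})]$ is $4L$-Lipschitz, which is (10) for $r=0$.

The symmetric part of $\nabla G$ is $\mathrm{diag}(\nabla^2_{xx}J^{(1)},-\nabla^2_{yy}J^{(1)})$. Hence $\omega(v,w)\triangleq\langle G(v)-G(w),v-w\rangle$ satisfies

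$$|\omega(v,w)|\le L\|v-w\|^2.\tag{11}$$

Expanding the inner products gives, for any $v,u,e$,

$$\begin{aligned}\langle G(v+u)-2G(v)+G(v-u),e\rangle={}&2\omega(v+e,v)+\omega(v+u,v)+\omega(v-u,v)\\&-\omega(v+e,v+u)-\omega(v+e,v-u).\end{aligned}$$

When $\|e\|=\|u\|$, the right side is at most $8L\|u\|^2$ by (11) and the parallelogram law. Therefore

$$\|G(v+u)-2G(v)+G(v-u)\|\le8L\|u\|.\tag{12}$$

Apply (12) with center $z+au$ and displacement $au$, and divide by $2a$. This shows that doubling $a$ changes $\mathcal I_z(u)$ by at most $4L\|u\|$. Summing over $r$ doublings proves (10). □

Bound (10) does not involve $L_f$, and it needs no zero-sum structure. Inequality (12) is a dimension-free version of the classical Zygmund regularity of vector fields with bounded strain; see [13, 14].

**Theorem 1.** *Let $T\ge10\lambda^2$, and define*

$$\boxed{\;\Phi\triangleq\frac{L}{\nu}\,T+\frac{\min\{L_f,\,L\Lambda\}}{\nu}\,\min\{T,\Lambda\}.\;}\tag{13}$$

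*(a) If $\varepsilon<c\,\varepsilon_o$ or $n<cL_fT/\nu$, then $N^\star(\varepsilon,n)=\infty$.*

*(b) For every $n\ge1$, we have $N^\star(\varepsilon,n)\ge c\,\Phi$.*

*(c) If $\varepsilon\ge C\varepsilon_o$ and $n\ge C\lambda L_fT/\nu$, then $N^\star(\varepsilon,n)\le C\Phi$, and Algorithm 1 attains this bound.*

*Proof.* Part (c) is proved in Section 4.3, and parts (a) and (b) in Section 4.4. □

By (a), the conditions in (c) are necessary, apart from constants and the factor $\lambda$ in the noise-free requirement on $n$. Under these conditions, and when $\varepsilon_I\le D^2$, there are three regimes:

| Target error | Order of $N^\star$ |
|---|---|
| Above the inference floor, $\Lambda=0$ | $LT/\nu$ |
| Below the floor, $0<\Lambda\le L_f/L$ | $L(T+\Lambda^2)/\nu$ |
| Far below the floor, $\Lambda>L_f/L$ | $(LT+L_f\Lambda)/\nu$ |

In the first regime, inference removes the coupling from the rate. In the second, each halving of the error costs more than the last. When the $\Lambda^2$ term dominates, the best error after $N$ exchanges is the stretched exponential

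$$\varepsilon_I\exp\big(-\Theta(\sqrt{\nu N/L})\big).$$

In the third regime, further progress comes at the rate $\nu/L_f$, which needs no inference. Letting $\sigma_I\to\infty$ gives $\Phi\asymp L_fT/\nu$.

The theorem also bears on the schedule proposed in [1]. Algorithm 1 does eventually set $\kappa=0$, but only after the range has grown to $\exp(\Theta(L_f/L))$. Moreover, a recursion with one evaluation per exchange needs $\Omega\big(L_fT/\nu+\bar\sigma^2/(\nu^2\varepsilon)\big)$ exchanges over the admissible class by (a), however $\kappa$ is scheduled.

If $\sigma_I\le\sigma$, then $\varepsilon_I\le\varepsilon_o$. The first regime then extends down to the best achievable order of accuracy, so there is no trade-off. The next result shows that inference noise need not affect the leading constant either.

**Corollary 1.** *Fix an admissible problem in which $F$ is differentiable at $z^\star$ with Jacobian $\mathcal H$. Suppose that the own-gradient noise has uniformly bounded fourth moments, and that the covariance $\Sigma(z)$ of the one-sample estimate $\widehat F(z)$ is continuous at $z^\star$. For every $\zeta>0$, there are algorithms with $n$ evaluations per agent and, for large $n$, at most $C(L/\nu)\ln n$ exchanges, such that*

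$$\limsup_{n\to\infty}\,n\,\mathbb E\|\hat z-z^\star\|^2\le\mathrm{Tr}\big(\mathcal H^{-1}\Sigma(z^\star)\mathcal H^{-\top}\big)+\zeta.\tag{14}$$

The trace does not depend on $\sigma_I$. It is the asymptotic constant of averaged stochastic approximation [17], which uses no inference and one exchange per sample.

*Proof.* We use a finite-difference form of Le Cam's one-step estimator. Fix $\rho\in(0,1/4)$ and $A\ge1$. Let $n'=\lfloor\rho n\rfloor$ and $\varepsilon_n=C\bar\sigma^2/(\nu^2n')$. For large $n$, Theorem 1(c) applies to $(\varepsilon_n,n')$, with $T=\ln n+\mathcal O(1)$ and $\Lambda$ independent of $n$. Each such run takes $\mathcal O((L/\nu)\ln n)$ exchanges.

Make three independent runs, and let $z_1$ belong to the closest pair of outputs, a selection device in the spirit of [19]. If two outputs are within $t$ of $z^\star$, then $\|z_1-z^\star\|\le3t$. Hence $\mathbb P(\|z_1-z^\star\|>3t)\le3\varepsilon_n^2/t^4$, and $\mathbb E\|z_1-z^\star\|^3=\mathcal O(n^{-3/2})$.

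Next, form $f=F(z_1)+\xi$ from $n-4n'$ evaluations, so that $\mathbb E\|\xi\|^4=\mathcal O(n^{-2})$. By adding linear terms to their risks, the teams obtain the game with operator $F+Af$. Its equilibrium $z_2^\star$ satisfies $\|z_2^\star-z^\star\|\le A\|f\|/\nu$, and this distance has third moment $\mathcal O(n^{-3/2})$. The proof in Section 4.3 uses the initial distance only in mean square. A fourth run, with $2D$ in place of $D$, therefore gives $z_2$ with $\mathbb E\|z_2-z_2^\star\|^2\le\varepsilon_n$.

Output $\hat z=(Az_1+z_2)/(A+1)$. With $g(z)=F(z)-\mathcal H(z-z^\star)$, the equation $F(z_2^\star)+Af=0$ yields

$$(A+1)(\hat z-z^\star)=z_2-z_2^\star-\mathcal H^{-1}\big(A\xi+Ag(z_1)+g(z_2^\star)\big).$$

For every $\eta>0$, differentiability and Lipschitz continuity give $\|g(z)\|^2\le\eta\|z-z^\star\|^2+\mathcal O_\eta(\|z-z^\star\|^3)$. Both $g$ terms thus have mean square $o(1/n)$. Writing $\tau$ for the trace in (14), we get

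$$\limsup_{n\to\infty}\big(n\,\mathbb E\|\hat z-z^\star\|^2\big)^{1/2}\le\Big(\frac{\tau}{1-4\rho}\Big)^{1/2}+\frac1{A+1}\Big(\frac{C\bar\sigma^2}{\nu^2\rho}\Big)^{1/2}.$$

Choose $\rho$ small and then $A$ large. □

### 4.3. Proof of the Upper Bound

The following lemma serves for both the outer iteration and the local solver.

**Lemma 3.** *Let $F$ be any $\nu$-strongly monotone map with zero $z^\star$. Let $\mathcal I$ satisfy $\|F(z+u)-F(z)-\mathcal I_z(u)\|\le\ell\|u\|$ for some $\ell\ge\nu$, and put $\mu=1/(4\ell)$. Suppose that each $\widehat F$ in (5)–(6) averages $b\ge64\mu s^2/(\nu\Delta)$ fresh unbiased estimates of variance at most $s^2$, and that $\mathbb E\|\Psi(u)\|^2\le\mu\nu\Delta/32$. Then*

$$\mathbb E\|z^+-z^\star\|^2\le(1-\mu\nu)\,\mathbb E\|z-z^\star\|^2+\mu\nu\Delta/4.\tag{15}$$

*Consequently, a mean-square error of at most $\Delta$ stays at most $\Delta$, and is at most $\Delta/2$ after $\lceil2/(\mu\nu)\rceil$ iterations.*

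*Proof.* Put $v=z+u$, and let $\xi,\xi'$ be the errors in $\widehat F(z)$ and $\widehat F(v)$. From (6),

$$\|z^+-z^\star\|^2=\|z-z^\star\|^2-2\mu\langle F(v)+\xi',v-z^\star\rangle+\|z^+-v\|^2-\|u\|^2.$$

From (5) and (6),

$$z^+-v=-\Psi(u)-\mu\big(F(v)-F(z)-\mathcal I_z(u)\big)+\mu\xi-\mu\xi'.$$

It follows that

$$\mathbb E\|z^+-v\|^2\le4\mathbb E\|\Psi(u)\|^2+\tfrac14\mathbb E\|u\|^2+8\mu^2s^2/b\le\tfrac14\mathbb E\|u\|^2+\mu\nu\Delta/4.$$

The error $\xi'$ has zero conditional mean, and $\langle F(v),v-z^\star\rangle\ge\nu\|v-z^\star\|^2$. Since $\mu\nu\le1/4$, we have $2\mu\nu\|v-z^\star\|^2+\frac34\|u\|^2\ge\mu\nu\|z-z^\star\|^2$. This proves (15). The last claim follows because $e^{-2}+1/4<1/2$. □

For an $\ell$-Lipschitz map we may take $\mathcal I=0$, which gives the minibatch extragradient method. By repeated halving, it reduces a mean-square error bound from $\Delta_0$ to $\Delta_1\le\Delta_0/2$ using

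$$\mathcal O\Big(\frac\ell\nu\ln\frac{\Delta_0}{\Delta_1}+\frac{s^2}{\nu^2\Delta_1}\Big)\tag{16}$$

estimates.

*Proof of Theorem 1(c).* Consider a stage that starts with mean-square error at most $\Delta$. The condition on $\mathcal I$ in Lemma 3 holds by Lemma 2 if $\kappa=1$, and by Lipschitz continuity if $\kappa=0$. The condition on $b$ holds with $s^2=2\bar\sigma^2$. Each stage therefore halves the error bound, provided that (5) is solved to the stated accuracy.

**Local solver.** Let $\kappa=1$. By (11), $\Psi$ is $\frac12$-strongly monotone. It is also $\Gamma$-Lipschitz, where $\Gamma=1+2\mu L_f$ satisfies $\Gamma\le e^\lambda$ and $\Gamma/\mu\le10L_f$. Its zero $u^\circ$ obeys

$$\mathbb E\|u^\circ\|^2\le4\mu^2\mathbb E\|\widehat F(z)\|^2\le4\mu^2\big(4L_f^2\Delta+2\bar\sigma^2/b\big)\le4\Gamma^2\Delta.$$

With $\widehat F(z)$ held fixed, two evaluations per agent give an unbiased estimate of $\Psi(u)$ with variance at most $2\mu^2(\bar\sigma^2+\bar\sigma_I^2)/a^2$.

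Team 1 runs the extragradient method on $\Psi$ from $u=0$, down to mean-square error $\mu\nu\Delta/(32\Gamma^2)$. This gives the required bound on $\mathbb E\|\Psi(u)\|^2$. By (16), the cost is

$$\mathcal O\Big(\Gamma\lambda+\frac{\mu\Gamma^2(\bar\sigma^2+\bar\sigma_I^2)}{a^2\nu\Delta}\Big)$$

evaluations per agent.

**Evaluations.** Add the $2b$ evaluations spent on $\widehat F$, and multiply by the number of iterations. A stage costs at most

$$C_1\Big(\frac{\lambda L_f}{\nu}+\frac{n\varepsilon_o}{\Delta}+\frac{ne^{2\lambda}(\varepsilon_o+\varepsilon_I)}{a^2\Delta}\Big)\tag{17}$$

evaluations per agent. Define

$$\Delta_\star\triangleq8C_1e^{2\lambda}(\varepsilon_o+\varepsilon_I).\tag{18}$$

Since $a\ge\max\{1,\Delta_\star/\Delta\}$, the last term of (17) contributes at most $\frac n8\min\{\Delta_\star/\Delta,\Delta/\Delta_\star\}$. The values of $\Delta$ form a geometric sequence, so these contributions sum to at most $n/2$. The other two terms sum to $\mathcal O(\lambda L_fT/\nu+n\varepsilon_o/\varepsilon)$, which is at most $n/2$ for large $C$.

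**Exchanges.** An iteration uses three exchanges, so a stage uses $\mathcal O(\ell/\nu)$. The stages with $r=0$ contribute $\mathcal O(LT/\nu)$. Since $\varepsilon_o\le\varepsilon$, definition (18) gives $r=\mathcal O(\Lambda+\lambda)$ in every stage. It also shows that $\mathcal O(\min\{T,\Lambda+\lambda\})$ stages have $r>0$. These contribute

$$\mathcal O\big(\nu^{-1}\min\{L_f,L(\Lambda+\lambda)\}\min\{T,\Lambda+\lambda\}\big).$$

If $\Lambda\ge\lambda$, this is $\mathcal O(\Phi)$. Otherwise it is $\mathcal O(L\lambda^2/\nu)=\mathcal O(LT/\nu)$. □

### 4.4. Proof of the Lower Bounds

We start from chains in which the teams must take turns to make progress, as in [6, 15]. We use random orthogonal links in order to cover all randomized algorithms.

Let $O_1,\dots,O_m$ be independent Haar-distributed orthogonal $d\times d$ matrices. Fix a unit vector $e_0$ and put $e_j=O_je_{j-1}$. Split $z$ into blocks $z_1,\dots,z_m\in\mathbb R^d$, where the odd blocks form $x$ and the even blocks form $y$. With the constants $z_0=t_0e_0$ and $z_{m+1}=0$, define

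$$F^0_j(z)=\alpha z_j-\beta O_jz_{j-1}+\beta'O_{j+1}^\top z_{j+1}.\tag{19}$$

For a given $\ell\ge2\nu$, we use two choices of parameters:

- the *one-way chain*, $(\alpha,\beta,\beta')=(\ell,\ell-\nu,0)$;
- the *skew chain*, $(\alpha,\beta,\beta')=(\nu,\ell/2,\ell/2)$.

Both are $\nu$-strongly monotone, since $\alpha-|\beta-\beta'|=\nu$.

A *$P$-phase procedure* learns about the matrices through adaptively chosen forward products $O_jv$ and backward products $O_j^\top v$, at most $\bar n$ per matrix. In each phase, forward products are allowed only for indices of one prescribed parity. The procedure may use randomness independent of the matrices.

**Lemma 4.** *For either chain and any $P,\bar n,R$, there are $m,d,t_0$ such that the zero $z^\star$ of $F^0$ always has norm $R$ and the following holds. Suppose that a $P$-phase procedure satisfies $\mathbb E[\|\hat z-z^\star\|^2\mathbb 1_{\mathcal E}]\le\varepsilon$ for some event $\mathcal E$ of probability at least $1/2$, where $\ln(R^2/\varepsilon)\ge19$. Then*

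$$P\ge\frac{\ell}{5\nu}\ln\frac{R^2}{\varepsilon}.\tag{20}$$

*Proof.* **The solution.** We have $z_j^\star=t_je_j$, where $\alpha t_j-\beta t_{j-1}+\beta't_{j+1}=0$ and $t_{m+1}=0$. Let $q\in(0,1)$ solve $\beta'q^2+\alpha q=\beta$. For both chains, $q\ge1-\nu/\ell\ge e^{-2\nu/\ell}$.

The sequence $t_0q^j$ satisfies every equation except the last, where the residual has size $\beta't_0q^{m+1}$. By strong monotonicity, its Euclidean distance from $(t_j)$ tends to zero as $m\to\infty$. We can therefore fix $m$ and then scale $t_0$ so that

$$\sum_{j=1}^mt_j^2=R^2,\qquad\sum_{j=P+1}^mt_j^2\ge\tfrac12q^{2P}R^2.\tag{21}$$

**Information gained per phase.** Fix the procedure's own randomness. At any time, let $W_j$ be the span of the inputs of forward products and the outputs of backward products with $O_j$. Let $\Pi_j$ be the projector onto $W_j$. The transcript determines $O_j$ on $W_j$. By Haar invariance and induction over the products, the matrices remain independent given the transcript, and $O_j$ is a uniformly random isometry from $W_j^\perp$ to $(O_jW_j)^\perp$.

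Put $\theta_j=\mathbb E\|\Pi_je_{j-1}\|^2$ and $\eta=\bar n/(d-\bar n)$. Write

$$e_j=O_j\Pi_je_{j-1}+O_j(I-\Pi_j)e_{j-1}.$$

Given the transcript and $e_{j-1}$, the second term is centered and isotropic in a subspace of dimension at least $d-\bar n$. Thus every projector $\Pi$ of rank at most $\bar n$ that is determined by the transcript satisfies

$$\mathbb E\|\Pi e_j\|^2\le\theta_j+\eta.\tag{22}$$

In particular, $\theta_{j+1}\le\theta_j+\eta$.

A backward product either leaves $W_j$ unchanged or adds a direction that is conditionally uniform in $W_j^\perp$. It increases $\|\Pi_je_{j-1}\|^2$ by at most $1/(d-\bar n)$ in conditional expectation. Hence $\theta_j$ grows by at most $\eta$ during a phase that forbids forward products with $O_j$.

We claim that, after $i$ phases, $\theta_j\le(i+j)\eta$ for all $j>i$. This is clear for $i=0$. In phase $i+1$, forward products are forbidden for one index $j_0\in\{i+1,i+2\}$. At the end of that phase, $\theta_{j_0}\le(i+1+j_0)\eta$. Inequality (22) extends the bound to all $j\ge j_0$, which proves the claim.

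**The error.** Let $\widehat\Pi_j$ project onto the span of the output block $\hat z_j$. Then $\|\hat z_j-z_j^\star\|^2\ge t_j^2(1-\|\widehat\Pi_je_j\|^2)$. Choose $d$ so large that $(P+m+1)\eta\le1/4$. By (22), $\mathbb E\|\widehat\Pi_je_j\|^2\le1/4$ for $j>P$. Together with (21), this gives

$$\varepsilon\ge\big(\tfrac12-\tfrac14\big)\sum_{j>P}t_j^2\ge\tfrac18R^2e^{-4P\nu/\ell},$$

which implies (20). □

We apply the lemma as follows. Suppose that the answers given to each team can be computed without forward products of the other team's parity. Between two exchanges, we may run all of Team 1's evaluations and then all of Team 2's. An algorithm with $N$ exchanges thus becomes a procedure with $P=2N+2$ and $\bar n=2Kn$. Since (20) forces $P\ge4$, we obtain

$$N\ge\frac{\ell}{20\nu}\ln\frac{R^2}{\varepsilon}.\tag{23}$$

Each game below is admissible for every realization of the matrices, so a worst-case guarantee also holds on average over them. Note that $T\ge10\lambda^2>19$.

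*Proof of Theorem 1(b).* **Step 1: the first term.** Take the one-way chain with $\ell=L$ and $R=D$. Give every agent of Team $t$ the noise-free risk

$$\sum_{j\equiv t\ (\mathrm{mod}\ 2)}\Big(\frac L2\|z_j\|^2-(L-\nu)z_j^\top O_jz_{j-1}\Big).$$

This game is admissible and has $F=F^0$. Both gradient blocks of a team involve only matrices of its own parity. By (23), $N\ge LT/(20\nu)$.

Fix a large constant $C_3$. If $\Lambda<C_3\lambda$, the second term of $\Phi$ is $\mathcal O(L\lambda^2/\nu)=\mathcal O(LT/\nu)$, and we are done. Assume from now on that $\Lambda\ge C_3\lambda$.

**Step 2: a coupling that fades with distance.** The skew chain has the form

$$F^0(z)=\nu z+[By-f_0;\,-B^\top x],\qquad\|B\|\le\ell,$$

where $f_0$ comes from the term $\beta O_1z_0$. We switch the coupling off slowly over many scales, in the manner of the slowly turning rotations of [13].

Set $R^2=\varepsilon e^{\min\{T,\Lambda/4\}}\le D^2$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

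$$\varphi(z)=\vartheta\Big(\frac8\Lambda\ln\frac{\|z\|}{2R}\Big),\qquad h(z)=\varphi(z)\,x^\top By,\tag{24}$$

with $\varphi(0)=1$. Then $\|\nabla\varphi\|=\mathcal O(1/(\Lambda\|z\|))$ and $\|\nabla^2\varphi\|=\mathcal O(1/(\Lambda\|z\|^2))$. Also, $h$ vanishes for $\|z\|\ge2Re^{\Lambda/8}$. For $\ell\le L_f$, the product rule gives

$$\nabla^2h=\varphi\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}+E,\qquad\|E\|\le\frac{C_2\ell}{\Lambda},\qquad\|\nabla h\|\le\bar h\triangleq C_2L_fRe^{\Lambda/8},\tag{25}$$

where $E=0$ for $\|z\|\le2R$. Choose

$$\ell=\min\{L_f/4,\;L\Lambda/(8C_2)\},$$

so that $\|E\|\le L/8$. If $\ell<2\nu$, the second term of $\Phi$ is $\mathcal O(T)$ and Step 1 suffices. Assume therefore that $\ell\ge2\nu$.

Let $V(z)=\frac L8\max\{0,\|z\|-R\}^2$. This function is convex, its gradient is $(L/4)$-Lipschitz, and $\nabla^2V\succeq(L/8)I$ for $\|z\|\ge2R$. Define

$$J^{(1)}=\frac\nu2\|x\|^2-f_0^\top x+V+h,\qquad J^{(2)}=\frac\nu2\|y\|^2+V-h.\tag{26}$$

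Off the sphere $\|z\|=R$, the symmetric part of $\nabla F$ is

$$\nu I+\nabla^2V+\mathrm{diag}(E_{xx},-E_{yy})\succeq\nu I.$$

The diagonal Hessian blocks of the risks have norm at most $\nu+3L/8\le L$. The mixed blocks have norm at most $\ell+3L/8\le L_f$. So Assumptions 2 and 3 hold. Since $F=F^0$ for $\|z\|\le R$, the equilibrium is the zero of the chain.

For $k\in\mathcal N^{(t)}$, obtain $J_k$ from $J^{(t)}$ by replacing $h$ with $w_kh$, where $w_k=p_k/\|p^{(t)}\|^2$. This is consistent with (1), because $\sum_{k\in\mathcal N^{(t)}}p_kw_k=1$.

**Step 3: hiding the inference gradient.** Because $\nabla h$ is bounded, noise can erase its contribution to the inference gradient except with small probability. This erasure idea comes from [16]. We realize it with gradients of sample losses, as our model requires.

Put $\pi_k=10w_k^2\bar h^2/\sigma_I^2$. By (8) and (25), for large $C_3$,

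$$n\sum_{k=1}^K\pi_k\le\frac{20\bar h^2}{\nu^2\varepsilon_I}\le20C_2^2\Big(\frac{L_f}{\nu}\Big)^2e^{-\Lambda/2}\le\frac14.\tag{27}$$

For an agent of Team 1, let $S_k$ be a smooth $1$-periodic function with zero mean. Choose it so that $|S_k'|\le2/\pi_k$, and $S_k'=-1$ outside a fraction $\pi_k$ of the period. A sample consists of three independent parts:

- a phase $U$, uniform on $[0,1]$;
- a centered isotropic Gaussian vector $\gamma$ with $\mathbb E\|\gamma\|^2=\sigma_I^2/2$;
- a uniformly random shift of a cubic grid in $x$-space.

Let $[x]$ be the center of the grid cell containing $x$. Let $\chi(x)\in[0,1]$ be a smooth function that moves with the grid, vanishes near the cell faces, and equals $1$ outside a small fraction of each cell. For $\delta>0$, set

$$Q_k(z;\xi)=J_k(z)+\gamma^\top y+w_k\,\delta\,\chi(x)\,S_k\Big(U+\frac{h([x],y)}{\delta}\Big).\tag{28}$$

Averaging over $U$ and $\gamma$ shows that the loss and its gradient are unbiased. Since $\mathbb E(S_k')^2\le5/\pi_k$, the variance of the inference gradient is at most

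$$\sigma_I^2/2+5w_k^2\bar h^2/\pi_k=\sigma_I^2.$$

The own-gradient noise is $w_k\delta S_k\nabla\chi$. Its norm is at most $\sigma$ if $\delta$, which we choose last, is small enough. Team 2 is treated in the same way, with $x$ and $y$ interchanged and $-h$ in place of $h$. Thus Assumption 4 holds.

**Step 4: reduction to the chain.** When $\chi(x)=1$ and $S_k'=-1$, the own gradient in (28) is exact, and the inference gradient equals

$$\nabla_yV(z)+\gamma+w_k\big(\nabla_yh(x,y)-\nabla_yh([x],y)\big).$$

The last term tends to zero uniformly as the mesh shrinks. The dimension is fixed and $\gamma$ is Gaussian, so the effect of this term in total variation also tends to zero.

Take the mesh, and the fraction of each cell where $\chi\ne1$, small enough. At every query point, the answer is then within total variation $\pi_k+1/(4Kn)$ of the *ideal answer*

$$[\nabla_xJ_k(z);\;\nabla_yV(z)+\gamma].$$

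The same holds for Team 2. By (27), the actual run can be coupled, evaluation by evaluation, with a run on ideal answers so that the two agree on an event $\mathcal E$ of probability at least $1/2$.

Since $\nabla_xh=\varphi By+(x^\top By)\nabla_x\varphi$, an ideal answer for Team 1 depends on the matrices only through $By$ and $f_0$. These need forward products with odd indices only. An ideal answer for Team 2 depends only on $B^\top x$, which needs forward products with even indices only. Lemma 4 therefore applies to the ideal run, and $\ln(R^2/\varepsilon)\ge19$ for large $C_3$. By (23),

$$N\ge\frac{\ell}{20\nu}\min\{T,\Lambda/4\}.$$

Together with Step 1, this proves (b). □

*Proof of Theorem 1(a).* For the condition on $n$, take the skew chain with $\ell=L_f$ and $R=D$. Use the noise-free risks (26) with $V=0$ and $h=x^\top By$. Assign the terms containing $B$ or $f_0$ to a single agent in each team, divided by that agent's weight. At most $2n$ evaluations then involve the matrices, and each can be simulated in two phases. Lemma 4 gives $4n\ge L_fT/(5\nu)$, however many exchanges are used.

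For the condition on $\varepsilon$, take scalar strategies. Give Team 1 the loss $\nu x^2/2$. Give agent $k$ of Team 2 the loss

$$\frac\nu2y^2-\big(\pm2\nu\sqrt\varepsilon\,w_k+\sigma\gamma\big)y,$$

where $\gamma$ is standard Gaussian and the sign is common to the team. Then $y^\star=\pm2\sqrt\varepsilon$. By Markov's inequality, a mean-square error of $\varepsilon$ identifies the sign with probability at least $3/4$. The two transcript laws are then at total variation distance at least $1/2$, so their relative entropy is at least $1/2$ by Pinsker's inequality. By the chain rule, it is at most

$$n\sum_{k\in\mathcal N^{(2)}}\frac{(4\nu\sqrt\varepsilon\,w_k)^2}{2\sigma^2}=\frac{8\varepsilon}{\varepsilon_o}.$$

Hence $\varepsilon\ge\varepsilon_o/16$. □

## 5. A QUADRATIC EXAMPLE

Consider the benchmark of [1], modified to have coupling $\theta\ge4$ and private targets:

$$\begin{aligned}J^{(1)}&=\theta x^\top y+\|x-a_1\|^2-\|y-b_1\|^2,\\ J^{(2)}&=-\theta x^\top y-\|x-a_2\|^2+\|y-b_2\|^2.\end{aligned}\tag{29}$$

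We may take $\nu=2$, $L=4$, and $L_f=\theta$. The mismatch $\|F-G\|=2\|b_1-b_2\|$ can be arbitrarily large, so substituting $G$ for $F$ is unreliable. The increments of $F$ and $G$ nevertheless agree exactly.

More generally, whenever $J^{(1)}$ is quadratic, (4) does not depend on $a$, and (10) holds with the constant $4L$ at every range. Algorithm 1 can then use $\ell=\min\{4L,2L_f\}$ throughout. Under the conditions of Theorem 1(c), it needs $\mathcal O(LT/\nu)$ exchanges for any $\sigma_I$. For (29), this is $\mathcal O(\ln(D^2/\varepsilon))$ at every coupling strength. The $\Lambda^2$ law is thus a nonlinear effect, and experiments on quadratic games cannot reveal it.

## 6. CONCLUSION

We determined the minimax trade-off between exchanges, samples, and accuracy for two competing networks. Inference is useful in strongly monotone games whether or not they are zero-sum. Above its noise floor, it removes the coupling from the convergence rate. Below the floor, every algorithm pays a price that grows with the square of the logarithmic depth, until the rate matches that of learning without inference.

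The bounds are worst-case over the dimension and assume $T\ge10\lambda^2$. The algorithm relies on exact averaging within teams, known problem constants, and evaluations far from the current strategies. It remains open whether a single-loop diffusion recursion, or a method confined to a bounded strategy set, can reach the same frontier.
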